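# Shuffled Pairs Still Split: Recovering Invariant and Variant Latents without Correspondence

Claude

*Autonomous unpublished manuscript*

## Abstract

SplitJEPA uses matched pairs of observations to divide a $d$-dimensional Gaussian latent state into an invariant block and a variant block. Its negative control shuffles the pairs. We ask how much the shuffle destroys. If the pairs are exact, the split remains identifiable, and generically one extra pair pays for the shuffle. For noisy Gaussian pairs, we determine the minimax error up to logarithmic factors: $n$ shuffled pairs are worth an explicit number $W$ of matched pairs. If one pair has mutual information $J$, then $W=n$ until $n=e^{J}$, and $W$ eventually saturates at $e^{2J}$. This gives a sharp threshold of order $\log d$ for the dimension of the invariant block, below the dimension needed to restore the pairing. Computation has a different threshold. A spectral rule succeeds once the block has dimension $C\sqrt{d\log d}$, while low-degree polynomials fail below $d^{1/2-\varepsilon}$ at every sample size.

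## 1 Introduction

Suppose two cameras record the same robot episodes and the time stamps are lost. Every frame in the first collection has a partner in the second, but nobody knows which. We would still like to learn what the two views share.

Identifiability results for content and style rely either on aligned views (von Kügelgen et al., 2021; Lyu et al., 2022) or on structure in the distributions of unaligned ones (Timilsina et al., 2024; Shrestha & Fu, 2025). SplitJEPA (Hua et al., 2026) is of the first kind. Prediction recovers a Gaussian state up to rotation (Klindt et al., 2026), and differences within matched pairs then locate the two blocks. As a control, Hua et al. permute the second members of the pairs, and their estimator fails. The failure looks inevitable, because the alignment is gone and both views are isotropic Gaussians. Yet the two collections were drawn from the same states. *How many matched pairs is a shuffled batch worth?*

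Work on broken samples shows that shuffled data retain some dependence (Bai & Hsing, 2005; Jiao et al., 2025). Those results test for a known joint law. Here the dependence lies in an unknown subspace of a high-dimensional space. The subspace must be estimated from one batch, possibly under too much noise for the pairing to be restored.

We show that exact pairs identify the split after shuffling, under SplitJEPA's variation condition and a density assumption. Our main result gives the exchange rate between shuffled and matched noisy pairs, with upper and lower bounds that agree up to logarithms. The upper bound rests on one observation: conditionally on one collection, the other departs from a standard Gaussian sample only along the invariant block. Finally, we give an efficient estimator and a low-degree lower bound that meet at block dimension $\sqrt d$, again up to logarithms.

## 2 Problem Background and Formulation

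Observations are $f(z)$, where $f$ is unknown and $z=(z_H,z_L)\in\mathbb R^d$. The invariant block $z_H$ has known dimension $m\ge1$. The variant block $z_L$ has dimension $d_L=d-m\ge1$.

**Predictive structure.** We take the predictive stage of SplitJEPA as given, so the encoder returns $Qz$ for an unknown orthogonal $Q$. It remains to find the projection onto the invariant subspace,
$$P=Q\,\mathrm{diag}(I_m,0)\,Q^\top .$$
The variant subspace is $\ker P$.

**Shuffled correspondences.** Let $(x_i,y_i)$, $i\le n$, be the representations of i.i.d. invariant pairs. The learner sees $x_1,\dots,x_n$ and $y_{\pi(1)},\dots,y_{\pi(n)}$ for a hidden uniform permutation $\pi$. We call the pairs *exact* if $Px_i=Py_i$.

For quantitative results we use jointly Gaussian pairs with
$$x,y\sim\mathcal N(0,I_d),\qquad \mathbb E[xy^\top]=\tau P,\qquad 0<\tau\le1, \tag{1}$$
where $\tau$ is known. At $\tau=1$ the invariant block is copied and the variant block is redrawn. A smaller $\tau$ describes approximate correspondences. It also describes an encoder whose output is $\sqrt\tau\,Qz$ plus independent $\mathcal N(0,(1-\tau)I_d)$ noise.

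**Identification target.** An estimator is a rank-$m$ orthogonal projection $\hat P$. Its loss is
$$\mathrm{leak}(\hat P)=\frac{\|\hat P(I-P)\|_F^2}{m}=\frac{\|\hat P-P\|_F^2}{2m}=1-\frac{\operatorname{tr}\hat PP}{m}.$$
This is the squared normalized leakage $\|A_{12}\|_F^2/d_H$ of Hua et al. We write
$$\mathcal R=\inf_{\hat P}\sup_P\mathbb E\,\mathrm{leak}(\hat P)$$
for the minimax risk from shuffled data under (1). With matched pairs, fixed $\tau<1$, $m\le d/2$ and $n\ge d$, the corresponding risk has order $d/n$.

**Proposition 1 (Failure of the Difference Moment).** *Under (1), the expected second moment of a shuffled difference $x_i-y_{\pi(i)}$ is $2I_d-2\tau P/n$.*

Indeed, $\pi(i)=i$ with probability $1/n$, and otherwise the two vectors are independent. The eigengap that SplitJEPA uses therefore vanishes. A successful estimator must compare the two collections as wholes.

## 3 Recovering Invariant and Variant Latents without Correspondence

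We treat exact pairs in Section 3.1 and noisy pairs in Section 3.2. Sections 3.3 and 3.4 concern computation. All proofs are in Appendix B.

### 3.1 Identification from Exact Pairs

**Assumption 1 (Sufficient Variation; Hua et al.).** *The matrix $\mathbb E[(x-y)(x-y)^\top]$ is positive definite on $\ker P$.*

**Intuition.** Along an invariant direction, the two collections project to the same list of numbers in different orders. Define
$$S_n=\big\{v\in\mathbb R^d:\ \{\langle v,x_i\rangle\}_{i\le n}=\{\langle v,y_i\rangle\}_{i\le n}\text{ as multisets}\big\}.$$
This set is unaffected by the shuffle.

**Theorem 1 (Block Identifiability after Shuffling).** *Suppose the pairs are exact.*

1. *If Assumption 1 holds and $y$ has a density, then almost surely $S_n=\operatorname{range}P$ for all large $n$.*
2. *If $(z_H,z_L^{(1)},z_L^{(2)})$ has a joint density and $n\ge d_L+1$, then almost surely $\operatorname{range}P$ is the only $m$-dimensional subspace contained in $S_n$.*

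**Interpretation.** It takes $d_L$ matched pairs to span the variant block, so shuffling costs at most one more. The simulation of Hua et al. has $d_L=4$. With an exact encoder and independently redrawn variant states, five shuffled pairs would determine its split.

### 3.2 The Exchange Rate for Noisy Pairs

For $\tau<1$, define the convex function
$$\psi(s)=-\tfrac s2\log(1-\tau^2)-\tfrac12\log(1-s^2\tau^2)$$
and the *effective number of pairs*
$$W=W(n,m)=\min_{0\le s\le1}\ n^{1-s}e^{m\psi(s)}. \tag{2}$$
The mutual information of one matched pair is $J=m\psi'(0)=m\psi(1)/2$.

**Intuition.** Condition on all the $y_j$. Along the variant subspace, the $x_i$ are still independent standard Gaussians. For any smooth test function $F$ built from the $y_j$, Gaussian integration by parts then places the mean of
$$\sum_i\big(x_iF(x_i)-\nabla F(x_i)\big)$$
in the invariant subspace. Whenever this vector is much longer than its noise level, it certifies an invariant direction. We construct test functions for which it has length about $W$ and noise about $\sqrt{dW}$.

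**Theorem 2 (Exchange Rate).** *Fix $\tau\in(0,1)$. There are $c,C>0$, depending only on $\tau$, such that for all $n\ge d\ge C$ and $1\le m\le d/2$,*
$$c\,\min\Big\{1,\frac{d}{W\log n}\Big\}\ \le\ \mathcal R\ \le\ (\log n)^C\,\frac dW .$$
*Moreover, $\mathcal R\ge c\min\{1,de^{-2J}\}$, however large $n$ is.*

**Interpretation.** Up to logarithms, shuffling replaces $n$ by $W$ in the matched rate $d/n$. Formula (2) has three regimes.

| Batch size | Effective number of pairs |
|---|---|
| $n\le e^{J}$ | $W=n$ |
| $e^J<n<e^{m\psi'(1)}$ | $W$ grows sublinearly in $n$ |
| $n\ge e^{m\psi'(1)}$ | $W=e^{2J}$ |

**Corollary 1 (Sharp Threshold).** *Fix $\tau\in(0,1)$, $a>1$ and $\varepsilon>0$. Let $d\to\infty$ with $n=d^{a+o(1)}$ and $m\le d/2$, and put*
$$b^\star=\max_{0<s\le1}\frac{1-(1-s)a}{\psi(s)}.$$
*If $m\ge(b^\star+\varepsilon)\log d$, then $\mathcal R\to0$. If $m\le(b^\star-\varepsilon)\log d$, then $\mathcal R\to1$. For $a\ge\psi'(1)/\psi(1)$, the constant is $b^\star=1/\log\frac1{1-\tau^2}$.*

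**Splitting without matching.** Even when $P$ is known, the data carry at most $nJ$ nats about $\pi$. By Fano's inequality, restoring all but $o(n)$ pairs requires $J\ge(1-o(1))\log n$ (compare Dai et al., 2019). This means $m\ge(a/\psi'(0)-o(1))\log d$. Since $b^\star\le1/\psi'(0)$, the split becomes recoverable strictly before the pairing does.

**Example 1.** Let $\tau^2=3/4$ and $n=d^3$. The split becomes recoverable at $m\approx\frac12\log_2d$. Restoring the pairing needs $m\ge(3-o(1))\log_2d$, six times as many invariant dimensions.

### 3.3 Estimation in Polynomial Time

The estimator behind Theorem 2 searches over exponentially many subspaces. A large invariant block makes the search unnecessary. For an even function $\omega$, let
$$\hat C_\omega=\frac1n\sum_{i,j}\omega(\langle x_i,y_j\rangle)\,x_iy_j^\top. \tag{3}$$

**Theorem 3 (Spectral Recovery).** *Assume (1) and $n\ge d$. Take $\omega(t)=\mathbf 1\{|t|>\tau m/2\}$, and let $\hat P$ project onto the top $m$ eigenvectors of $\hat C_\omega+\hat C_\omega^\top$. For absolute constants $c,C>0$,*
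$$\mathbb E\,\mathrm{leak}(\hat P)\le\frac C{\tau^2}\Big(\frac dn+d^2e^{-c\tau^2m^2/d}\Big).$$

**Interpretation.** The rule takes $O(n^2d)$ operations. For fixed $\tau$, it is consistent when $n/d\to\infty$ and $m\ge C_\tau\sqrt{d\log d}$. The requirement on $m$ does not grow with $n$. In a large batch almost all retained pairs are false, but their contributions cancel because the summand in (3) is odd in each argument. For equal blocks, the extra error term is exponentially small in $d$.

### 3.4 Limits of Low-Degree Estimation

We use the estimation framework of Schramm & Wein (2022).

**Theorem 4 (Low-Degree Threshold).** *Assume (1), with $P$ uniformly distributed and $d\to\infty$.*

1. *Suppose $D\ge1$ and $D^2m(m+D)=o(d)$. Every matrix-valued polynomial $\Phi$ of degree at most $D$ in the shuffled data satisfies*
$$\mathbb E\|\Phi-P\|_F^2\ge m-(1+o(1))\,m^2/d,$$
*uniformly in $n$ and $\tau\in(0,1]$.*
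2. *If $\tau$ and $\varepsilon>0$ are fixed, $m\ge d^{1/2+\varepsilon}$ and $n\ge d^2$, then a polynomial of degree $4\lceil1/\varepsilon\rceil+2$ achieves $\mathbb E\|\Phi-P\|_F^2=o(m)$.*

**Interpretation.** The constant guess $(m/d)I_d$ has error $m-m^2/d$. For $m\le d^{1/2-\varepsilon}$, polynomials whose degree is a small power of $d$ therefore do essentially no better than ignoring the data. The two thresholds, $\log d$ and $\sqrt d$, have the same orders as those of planted clique.

**Remark 1.** Theorem 4 is unconditional as a statement about polynomials. For general algorithms it is only evidence. Low-degree predictions have counterexamples (Buhai et al., 2025), and lattice methods solve some noiseless shuffled problems (Hsu et al., 2017).

## 4 Conclusion

Shuffling defeats SplitJEPA's estimator but often leaves the split in the data. Exact pairs still identify it, and noisy pairs retain the value of $W$ matched pairs. Our results are theoretical, and the quantitative ones assume model (1). We have not determined the exact logarithmic factors, or the rate when the variant blocks of a pair are correlated.

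## Appendix A Related Work

**Content-Style Learning without Alignment** identifies shared factors from the population laws of several domains (Timilsina et al., 2024; Shrestha & Fu, 2025). Under (1), those laws do not depend on $P$. All the information we use lies in the joint sampling fluctuations of the two collections.

**Broken Samples** were used by DeGroot & Goel (1980) to estimate a scalar correlation. Bai & Hsing (2005) and Jiao et al. (2025) give conditions for detecting a known dependence, and Lemma 2 is their second-moment formula in bilinear form. Bi et al. (2026) estimate a joint density from many independent batches. Thresholding all cross inner products, as in Theorem 3, appears as a detection test in Tamir (2023). We know of no earlier minimax rate for a shared subspace estimated from one broken sample.

**Shuffled Regression and Procrustes Matching** combine an unknown permutation with an unknown linear map. Theorem 1 is a rank argument in the spirit of unlabeled sensing (Unnikrishnan et al., 2018), with the unknown direction now acting on both samples. Lufkin et al. (2024) and Niu et al. (2026) study recovery of the permutation, and Gong et al. (2026) study detection of a hidden linear dependence. The closest computational result is that of Li (2025): with $m$ responses and a uniformly random regression frame, degree-$D$ tests fail when $D^4=o(d/m)$. In our problem both views pass through one encoder, which moves the barrier from $m\approx d$ to $m\approx\sqrt d$. The vector $xF-\nabla F$ comes from non-Gaussian component analysis (Blanchard et al., 2006). We apply it conditionally on the other view.

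## Appendix B Proof

We index the pairs in their true order. Every estimator we construct is symmetric in each sample, so it can be computed from shuffled data. We write $\mathbb E_1$ for expectation over a matched pair and $\mathbb E_0$ for expectation over independent standard Gaussian vectors. A *frame* is a matrix with orthonormal columns. Throughout, $\ell=\log n$.

### B.1 Proof of Theorem 1

For a permutation $\sigma$, let $N_\sigma$ be the orthogonal complement of the vectors $x_i-y_{\sigma(i)}$, $i\le n$. Then $S_n=\bigcup_\sigma N_\sigma$ and $\operatorname{range}P\subseteq N_{\rm id}$.

**Step 1. Permutations That Move Many Points Contribute Nothing.** From each cycle $(i_1\cdots i_r)$ of $\sigma$, list the vectors
$$x_{i_1}-y_{i_2},\ \dots,\ x_{i_{r-1}}-y_{i_r}.$$
Each listed vector takes its $y$ from a pair not used before, so it has a density conditionally on the earlier vectors. If $\sigma$ moves at least $2d$ indices, the list has at least $d$ vectors, and $N_\sigma=\{0\}$ almost surely. This holds simultaneously for the countably many choices of $n$ and $\sigma$.

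**Step 2. The Other Permutations Leave Enough Pairs Intact.** By Assumption 1 and the law of large numbers, the sequence $x_i-y_i$ almost surely contains $2d$ disjoint finite blocks, each spanning $\ker P$. Take $n$ large enough to include them. A permutation moving fewer than $2d$ indices fixes one block pointwise, so $N_\sigma\subseteq\operatorname{range}P$. This proves part 1.

**Step 3. One Extra Pair Suffices.** In latent coordinates, the matrix with rows $x_i-y_{\sigma(i)}$ is
$$\big[(I-\Pi)Z_H,\ \ Z_L^{(1)}-\Pi Z_L^{(2)}\big],$$
where $\Pi$ is the matrix of $\sigma$. Given the first block, the second has a density on the $n\times d_L$ matrices. Hence $N_{\rm id}=\operatorname{range}P$ almost surely.

For $\sigma\ne{\rm id}$, the first block is almost surely nonzero. Since $n\ge d_L+1$, the rank is then at least $d_L+1$, and $\dim N_\sigma<m$. A subspace contained in a finite union of subspaces lies in one of them. This proves part 2. ∎

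### B.2 Auxiliary Lemmas

Let $\tau<1$. Let $L(p,q)$ be the density, relative to the standard Gaussian law on $\mathbb R^k\times\mathbb R^k$, of a Gaussian pair with standard marginals and cross-covariance $\tau I_k$. Under $\mathbb E_1$, the vectors $\xi_\pm=(p\pm q)/\sqrt{2(1\pm\tau)}$ are independent standard Gaussians, and
$$\log L=k\psi'(0)+\tfrac\tau2\big(|\xi_+|^2-|\xi_-|^2\big). \tag{4}$$
Thus $\mathbb E_1L^s=e^{k\psi(s)}$ for $s\in[0,1]$. Since $\min(L,n)\le n^{1-s}L^s$,
$$\mathbb E_1\min(L,n)\le W(n,k). \tag{5}$$
Note also that $1\le W\le n$. By Mehler's formula, the operator with kernel $L$ multiplies Hermite polynomials of degree $j$ by $\tau^j$.

**Lemma 1 (False Pairs Cancel).** *Let $H(x,y)$ be vector-valued, with zero Gaussian mean in each argument when the other is fixed. Then*
$$\mathbb E\Big\|\sum_{i\ne j}H(x_i,y_j)\Big\|^2\le2n^2\,\mathbb E_0\|H\|^2.$$

*Proof.* Expand the square. If $\{i,j\}\ne\{i',j'\}$, some index occurs only once, and integrating out its variable gives zero. Fewer than $2n^2$ terms remain. Each is at most $\mathbb E_0\|H\|^2$ by Cauchy–Schwarz. ∎

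For a square-integrable kernel $M$, put
$$\mathrm{Sh}_nM=\frac1{n!}\sum_\sigma\prod_iM(x_i,y_{\sigma(i)}).$$
If $M$ is the density of a pair, this is the density of a shuffled batch.

**Lemma 2 (Second Moment).** *View $M,M'$ as operators. Then $\mathbb E_0[\mathrm{Sh}_nM\cdot\mathrm{Sh}_nM']$ is the trace of $(MM'^*)^{\otimes n}$ on symmetric tensors. In particular, if $M$ has singular values $\lambda_j$, then $\mathbb E_0(\mathrm{Sh}_nM)^2$ is the coefficient of $t^n$ in $\prod_j(1-t\lambda_j^2)^{-1}$.*

*Proof.* The kernel $\mathrm{Sh}_nM$ represents $M^{\otimes n}$ composed with the projection onto symmetric tensors. That projection commutes with tensor powers, so the Hilbert–Schmidt inner product is the stated trace. The trace is the sum of products of eigenvalues of $MM'^*$ over all multisets of $n$ indices. ∎

Let $\mathcal I(\tau)$ be the KL divergence of the shuffled data under (1) from two independent standard Gaussian samples. Only the invariant coordinates contribute, so the relevant density is $\mathrm{Sh}_nL$ with $k=m$.

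**Lemma 3 (Information in a Shuffled Batch).**
$$\text{(i) } \mathcal I\le nJ,\qquad\text{(ii) } \mathcal I\le\frac{e^{2J}}{1-\tau^2},\qquad\text{(iii) } \mathcal I\le CW(1+\ell+J),$$
*where $C$ is absolute.*

*Proof.* Part (i) is data processing. For the other parts, recall that KL divergence is at most the logarithm of the second moment of the density.

The top singular value of $L$ is $1$. The others are at most $\tau$, and their squares sum to less than $e^{2J}$. Lemma 2 gives $\mathbb E_0(\mathrm{Sh}_nL)^2\le\prod_{j\ge1}(1-\lambda_j^2)^{-1}$, the product omitting the top value. This proves (ii).

For (iii), call a pair *rare* if $L>n$. By (5), this has probability $\epsilon\le W/n$. If $\epsilon>1/2$, then (i) suffices, so assume $\epsilon\le1/2$. Put $M=L\mathbf 1\{L\le n\}$.

Condition on the rare indices and on the positions to which their second members are sent. The data then consist of matched rare pairs and an independent shuffled batch with pair density $M/(1-\epsilon)$. Convexity of KL gives
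$$\mathcal I\le n\epsilon\log\frac{e^{2J}}{\epsilon^2}+2n\log\frac1{1-\epsilon}+\max_{r\le n}\log\mathbb E_0(\mathrm{Sh}_rM)^2 .$$
Since $n\epsilon\log(1/\epsilon)\le W\ell+1$, the first term is at most $2W(J+\ell)+2$. The second is at most $4W$.

Because $0\le M\le L$, the singular values of $M$ are at most $1$. Their squares sum to at most $W$, by (5). With $t=n/(n+1)$, Lemma 2 bounds the last term by
$$-n\log t-\sum_j\log(1-t\lambda_j^2)\le1+W\log(n+1).$$
Here we used $-\log(1-t\lambda^2)\le-\lambda^2\log(1-t)$, which follows from convexity. ∎

### B.3 Proof of Theorem 2

Constants may depend on $\tau$. Steps 1 and 2 prove the lower bounds, using three standard facts.

- *Entropy.* Relative entropy to the standard Gaussian is convex along the Ornstein–Uhlenbeck flow, because its derivative is minus the nonincreasing Fisher information (Bakry et al., 2014).
- *Concentration.* A function of a Haar matrix in $SO(N)$ that is 1-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $2e^{-cNt^2}$ (Meckes, 2019).
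- *Fano.* If each fixed guess succeeds with prior probability at most $p$, an estimator succeeds with probability at most $(I+\log2)/\log(1/p)$. Here $I$ is the mutual information between parameter and data.

**Step 1. Tilting the Subspace Costs a Difference of Entropies.** Fix a $d\times m$ frame $U_0$ and $\delta\in(0,1/2]$. Obtain a second $d\times m$ frame $U_1$ by applying a Haar rotation of $(\operatorname{range}U_0)^\perp$ to a fixed frame in that space. Set
$$U=\sqrt{1-\delta}\,U_0+\sqrt\delta\,U_1,\qquad P=UU^\top.$$

Since $U_0^\top PU_0=(1-\delta)I_m$, the $U_0$-coordinates form a shuffled batch with correlation $\tau(1-\delta)$, whatever $U_1$ is. Take as reference law this marginal, with independent standard Gaussians in the other coordinates. The divergence of the data from the reference law is exactly $\mathcal I(\tau)-\mathcal I(\tau(1-\delta))$. It bounds the mutual information with $U_1$.

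Running the Ornstein–Uhlenbeck flow on all coordinates for time $t/2$ multiplies the correlation by $e^{-t}$. Hence $\mathcal I$ is convex in $\log\tau$. Since $-\log(1-\delta)\le2\delta$, every $h>0$ with $\tau e^h<1$ gives
$$I(U_1;\text{data})\le\frac{2\delta}{h}\,\mathcal I(\tau e^h). \tag{6}$$

**Step 2. Fano's Inequality Gives the Lower Bounds.** Define
$$\hat U_1=\frac{(I-U_0U_0^\top)\hat PU_0}{\sqrt{\delta(1-\delta)}}.$$
The same expression with $P$ in place of $\hat P$ equals $U_1$. If $\mathrm{leak}(\hat P)\le\delta/16$, then $\|\hat U_1-U_1\|_F^2\le m/4$. This forces $\hat U_1\ne0$ and $\langle\hat U_1,U_1\rangle\ge\frac{\sqrt{3m}}2\|\hat U_1\|_F$.

For fixed $\hat P$ and large $d$, concentration bounds the probability of this event by $e^{-c_1dm}$. Choose the largest $\delta\le1/2$ for which the right side of (6) is at most $c_1dm/4$. Fano's inequality gives
$$\mathcal R\ge\frac\delta{32}\ge c\min\Big\{1,\frac{dmh}{\mathcal I(\tau e^h)}\Big\}.$$

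Let $h_0=\frac12\log(1/\tau)$. With $h=h_0/m$, replacing $\tau$ by $\tau e^h$ changes $m\psi(s)$ by $O(1)$, uniformly in $s$. So $W$ and $e^{2J}$ change by constant factors.

- With this $h$, Lemma 3(ii) gives $\mathcal R\ge c\min\{1,de^{-2J}\}$.
- If $J\le\ell$, the same $h$ and Lemma 3(iii) give $\mathcal R\ge c\min\{1,d/(W\ell)\}$.
- If $J>\ell$, then $W=n$. Taking $h=h_0$ and using Lemma 3(i) gives $\mathcal R\ge cd/n$.

This proves both lower bounds. The last calculation also gives the bound $cd/n$ for matched data.

**Step 3. Test Functions Are Built from the Second View.** For the upper bound we may assume $W\ge d$. From now on, $A\lesssim B$ means $A\le\ell^CB$.

Put $k=\min\{m,\lceil\ell/\psi'(0)\rceil\}$. Then $k=O(\ell)$ and $W(n,k)=W$, since both equal $n$ when $k<m$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes beyond $2$. On $\mathbb R^k\times\mathbb R^k$, define
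$$\kappa=\frac L{L+n},\qquad \eta=\nabla_p\log L=\frac{\tau(q-\tau p)}{1-\tau^2},\qquad \chi=\chi_0\Big(\frac{|p|^2+|q|^2}{\ell^2}\Big).$$
Let $K$ be $\kappa\chi\eta_1$ minus its standard Gaussian average over $q$. It vanishes for $|p|>2\ell$.

The function $\kappa$ is a logistic function of the quadratic $\log L$. Hence $\kappa\chi\eta_1$ and its derivatives up to order two are $\lesssim\kappa$ in size. The average of $\kappa$ over $q$ is at most $1/n$. So $K$ and its derivatives up to order two are $\lesssim\bar\kappa:=\kappa+1/n$ in size. From $\kappa\le\min(1,L/n)$ and (5),
$$\sup_p\mathbb E_q\bar\kappa^2\le\frac4n,\qquad\mathbb E_1\bar\kappa^2\le\frac{4W}n,\qquad\mathbb E_0\bar\kappa^2\le\frac{4W}{n^2}. \tag{7}$$

For a $d\times k$ frame $U$, put
$$F_U(p)=\sum_jK(p,U^\top y_j),\qquad f_U=|F_U|+|\nabla F_U|,$$
$$G_U=\sum_i\big[x_iF_U(U^\top x_i)-U\nabla F_U(U^\top x_i)\big],$$
$$V_U=\sum_if_U(U^\top x_i)^2,\qquad B_U=1+\sup_pf_U(p).$$
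Let $\mathcal N$ be an $n^{-10}$-net of frames with $\log|\mathcal N|=O(dk\ell)$. Set
$$u=\log(2\cdot5^dn|\mathcal N|)\lesssim d,\qquad R_U=20\ell\big(\sqrt{uV_U}+uB_U\big).$$

**Step 4. Every Vector $G_U$ Is Nearly Invariant.** We claim that, with probability at least $1-1/n$,
$$|(I-P)G_U|\le R_U\quad\text{for all }U\in\mathcal N. \tag{8}$$

Fix $U$ and a unit vector $v\in\ker P$, and condition on $y_1,\dots,y_n$. This fixes $F_U$ and $B=B_U$, and the $x_i$ remain independent. The coordinate $g_i=\langle v,x_i\rangle$ is standard Gaussian and independent of the rest of $x_i$.

Let $\zeta_i$ be the inner product of $v$ with the $i$th summand of $G_U$. Integration by parts in $g_i$ gives $\mathbb E\zeta_i=0$. Also $|\zeta_i|\le(1+|g_i|)f_i$, where $f_i=f_U(U^\top x_i)\le B$.

Put $\sigma^2=\sum_i\mathbb Ef_i^2$. Use $e^t\le1+t+t^2e^{|t|}$, and split according to whether $1+|g_i|\le\ell$. For $0<\lambda\le1/(\ell B)$ and large $n$,
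$$\mathbb Ee^{\lambda\zeta_i}\le1+\lambda^2\big(e\ell^2\,\mathbb Ef_i^2+B^2/n\big).$$
The Chernoff bound with $\lambda^{-1}=\ell(B+\sigma/\sqrt u)$ gives
$$\langle v,G_U\rangle\le4\ell(\sigma\sqrt u+uB)$$
except with probability $e^{-u}$.

Next, $\mathbb Ee^{-f_i^2/B^2}\le e^{-\mathbb Ef_i^2/(2B^2)}$. Hence $\sigma^2\le2V_U+2uB^2$ except with probability $e^{-u}$. Together these bounds give $\langle v,G_U\rangle\le R_U/2$. A union bound over $\mathcal N$ and over a $\frac12$-net of the unit sphere of $\ker P$, of size at most $5^d$, proves (8).

**Step 5. Invariant Frames Produce Signal.** Fix a frame $U$ with columns in $\operatorname{range}P$ and first column $w$. For a matched pair, $(p,q)=(U^\top x,U^\top y)$ has density $L$. The centered Gaussian $(I-UU^\top)x$ is independent of $(p,q)$.

Write $G_U=\sum_{i,j}H(x_i,y_j)$, where $H=xK-U\nabla_pK$. Integration by parts, the identity $\mathbb E_q\nabla_pL=0$ and rotational symmetry give, in turn,
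$$\mathbb EG_U=nU\,\mathbb E_0[K\nabla_pL]=nU\,\mathbb E_1[\kappa\chi\eta_1\eta]=\mu w,\qquad\mu:=\frac nk\,\mathbb E_1[\kappa\chi|\eta|^2].$$

The kernel $H$ is centered in $y$ by construction and in $x$ by integration by parts. Under both $\mathbb E_0$ and $\mathbb E_1$ we have $\mathbb E|H|^2\lesssim d\,\mathbb E\bar\kappa^2$. Lemma 1 and (7) give
$$\mathbb E|G_U-\mu w|^2\lesssim dn\,\mathbb E_1\bar\kappa^2+dn^2\,\mathbb E_0\bar\kappa^2\lesssim dW.$$
Given $(x_i,y_i)$, the terms with $j\ne i$ in $F_U(U^\top x_i)$ and in its gradient are independent and centered. So (7) also gives $\mathbb EV_U\lesssim W$.

At a fixed $p$, the function $F_U$ and each of its first derivatives is a sum of independent centered terms. These terms have size $\lesssim1$ and total variance $\lesssim1$, by (7). The sums are Lipschitz in $p$ with constant $\lesssim n$. Bernstein's inequality on a $1/n$-net of $\{|p|\le2\ell\}$, whose log-cardinality is $O(k\ell)$, gives $\mathbb EB_U^2\lesssim1$. Since $W\ge d$,
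$$\mathbb E\big(|G_U-\mu w|+R_U\big)^2\lesssim dW. \tag{9}$$

The quantities $G_U$, $\sqrt{V_U}$ and $B_U$ are Lipschitz in $U$ with constant $\lesssim n^2\max_i(1+|x_i|+|y_i|)^2$. This constant has second moment $\lesssim n^7$. So (9) remains true, with the same $w$, when $U$ is replaced by its nearest point in $\mathcal N$.

**Step 6. The Signal Has Size $W$.** Let $s$ attain the minimum defining $W(n,k)$. Optimality gives $k\psi'(s)\ge\ell$ if $s<1$, and $k\psi'(s)\le\ell$ if $s>0$.

Tilt the law of a matched pair by $L^se^{-k\psi(s)}$, and write $\mathbb E^{(s)}$ for the tilted expectation. By (4), $\xi_\pm$ become independent centered Gaussians with covariances $(1\mp s\tau)^{-1}I_k$. Thus $\log L$ is a sum of $k$ i.i.d. terms with mean $\psi'(s)$. Their variance is bounded below and their third moment is bounded above, uniformly in $s$.

For a large constant $C_0$, the event $|\log L-k\psi'(s)|\le C_0$ has tilted probability at least $1/(2\sqrt k)$. This follows from Chebyshev's inequality if $C_0$ exceeds two standard deviations, and from Berry–Esseen otherwise. The events $\chi\ne1$ and $|\eta|<1/\ell$ each have tilted probability $O(1/\ell)$. Hence
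$$A=\big\{|\log L-k\psi'(s)|\le C_0,\ \chi=1,\ |\eta|\ge1/\ell\big\}$$
has tilted probability at least $c/\sqrt\ell$.

On $A$, the optimality conditions give
$$\kappa\,(n/L)^s\ge\tfrac12\min\{(L/n)^{1-s},(n/L)^s\}\ge\tfrac12e^{-C_0}.$$
Therefore
$$\mu\ge\frac{W}{k\ell^2}\,\mathbb E^{(s)}\big[\kappa\,(n/L)^s\mathbf 1_A\big]\gtrsim W.$$

**Conclusion.** For a unit vector $w$, define the observable score
$$T(w)=\frac1\mu\min_{U\in\mathcal N}\big(|G_U-\mu w|+R_U\big).$$
On the event (8), $|(I-P)w|\le T(w)$ for every $w$. For each fixed unit vector $w\in\operatorname{range}P$, Steps 5 and 6 give $\mathbb ET(w)^2\lesssim d/W$.

Choose orthonormal $\hat w_1,\dots,\hat w_m$ minimizing $\sum_jT(\hat w_j)^2$, and let $\hat P$ project onto their span. Comparing with a fixed orthonormal basis $w_1,\dots,w_m$ of $\operatorname{range}P$ gives
$$\mathbb E\,\mathrm{leak}(\hat P)\le\frac1m\sum_j\mathbb ET(w_j)^2+\frac1n\lesssim\frac dW.\qquad∎$$

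### B.4 Proof of Corollary 1

The continuous function $(1-s)a+(b^\star+\varepsilon)\psi(s)$ exceeds $1$ throughout $[0,1]$. Above the threshold, therefore, $W\ge d^{1+c}$ for some $c>0$, and Theorem 2 gives $\mathcal R\to0$.

Below the threshold, the $s$ that attains $b^\star$ gives $W\le d^{1-c}$. Let $P=UU^\top$ be uniformly distributed. By Lemma 3(iii), $I(P;\text{data})\le\mathcal I(\tau)=o(d)$.

For fixed $\hat P$, the function $\|\hat PU\|_F=(\operatorname{tr}\hat PP)^{1/2}$ is 1-Lipschitz in $U$. Its mean is at most $m/\sqrt d=o(\sqrt m)$. For fixed $\delta>0$, the event $\operatorname{tr}\hat PP\ge\delta m$ thus has prior probability at most $2e^{-c\delta dm}$. By Fano's inequality, every estimator achieves this event with probability $o(1)$. Hence $\mathcal R\to1$.

Finally, if $a\ge\psi'(1)/\psi(1)$, convexity gives $\psi(s)\ge\psi(1)\,(1-(1-s)a)$. The maximum defining $b^\star$ is then attained at $s=1$. ∎

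### B.5 Proof of Theorem 3

Let $\tilde C=\frac1n\sum_ix_iy_i^\top$ be the matched cross-moment. The summand in (3) is odd in each argument, so Lemma 1 applies to the terms with $i\ne j$. Using Jensen's inequality for the other terms,
$$\mathbb E\|\hat C_\omega-\tilde C\|_F^2\le2\,\mathbb E_1\big[(1-\omega)|x|^2|y|^2\big]+4\,\mathbb E_0\big[\omega|x|^2|y|^2\big].$$

In an eigenbasis of $P$, the inner product $\langle x,y\rangle$ is a sum of $d$ independent, uniformly subexponential variables. Its mean is $\tau m$ under $\mathbb E_1$ and zero under $\mathbb E_0$. Since $\tau m\le d$, Bernstein's inequality bounds both $\mathbb E_1(1-\omega)$ and $\mathbb E_0\,\omega$ by $2e^{-c\tau^2m^2/d}$. By Cauchy–Schwarz and $\mathbb E|x|^8\le Cd^4$, the display is at most $Cd^2e^{-c'\tau^2m^2/d}$.

The standard bound for Gaussian sample covariances gives $\mathbb E\|\tilde C-\tau P\|_{\rm op}^2\le Cd/n$. The Davis–Kahan theorem gives $\mathrm{leak}(\hat P)\le4\tau^{-2}\|\hat C_\omega-\tau P\|_{\rm op}^2$. Combining these bounds proves the theorem. ∎

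### B.6 Proof of Theorem 4

Expectations of polynomials are continuous in $\tau$, and the bounds below are uniform in $\tau$. In part 1 we may therefore assume $\tau<1$.

We use Gaussian hypercontractivity (Janson, 1997): a polynomial $f$ of degree at most $r$ satisfies $\|f\|_q\le(q-1)^{r/2}\|f\|_2$ for $q\ge2$. Norms of functions are taken under $\mathbb E_0$.

**Step 1. Likelihoods of Different Splits Have Small Overlap.** Let $L_P$ be the pair density under (1). Identify Hermite polynomials of degree $r$ with symmetric $r$-tensors. By Mehler's formula, $L_P$ acts on them as $(\tau P)^{\otimes r}$. Hence $\mathrm{Sh}_nL_P=\sum_j\Lambda_{P,j}$, where $\Lambda_{P,j}$ has Hermite degree $j$ in each sample and $\Lambda_{P,0}=1$.

Let $P'$ be an independent copy of $P$. Let $\nu_1,\dots,\nu_d\ge0$ be the eigenvalues of $\tau^2PP'$, and put $Z=\operatorname{tr}PP'$. The eigenvalues of $L_PL_{P'}^*$ are the monomials $\nu^\alpha$.

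Apply the trace formula of Lemma 2 in total degree $j$. It expresses $\mathbb E_0[\Lambda_{P,j}\Lambda_{P',j}]$ as the sum of $\prod_i\nu^{\alpha_i}$ over multisets of at most $n$ nonzero multi-indices of total degree $j$. There are at most $2^j$ compositions of $j$, and $\sum_{|\alpha|=r}\nu^\alpha\le Z^r$. Therefore
$$0\le\mathbb E_0[\Lambda_{P,j}\Lambda_{P',j}]\le(2Z)^j.$$

The variable $Z$ is a sum of $m$ variables, each with law $\mathrm{Beta}(\frac m2,\frac{d-m}2)$. By Jensen's inequality, $\mathbb EZ^j\le m^j\prod_{l<j}\frac{m+2l}{d+2l}$. Set $\theta=2m(m+2D)/d$, so that $D\sqrt\theta\to0$. For $j\le D$,
$$\mathbb E(2Z)^j\le\theta^j,\qquad\mathbb E[Z(2Z)^j]\le\frac{m^2}d\,\theta^j. \tag{10}$$

**Step 2. Polynomials Have Nearly Their Gaussian Norm.** Let $\bar\Lambda_j$ be the average of $\Lambda_{P,j}$ over $P$. By (10), $\|\bar\Lambda_j\|_2\le\theta^{j/2}$ for $j\le D$.

For a scalar polynomial $f$ of degree at most $D$, we have $\mathbb Ef^2=\sum_{j\le D}\mathbb E_0[f^2\bar\Lambda_j]$. Hölder's inequality and hypercontractivity give
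$$|\mathbb E_0[f^2\bar\Lambda_j]|\le\|f\|_{2+1/D}^2\,\|\bar\Lambda_j\|_{2D+1}\le e\,(2D\sqrt\theta)^j\,\|f\|_2^2 .$$
Sum over $j\ge1$ and over the entries of $\Phi$. Writing $N^2=\mathbb E_0\|\Phi\|_F^2$, we obtain $\mathbb E\|\Phi\|_F^2\ge(1-o(1))N^2$.

**Step 3. Correlation with the Split Is Trivial.** By Cauchy–Schwarz, orthogonality of different degrees and (10),
$$\mathbb E\langle\Phi,P\rangle\le N\Big(\sum_{j\le D/2}\mathbb E\big[Z\,\mathbb E_0[\Lambda_{P,j}\Lambda_{P',j}]\big]\Big)^{1/2}\le\frac{Nm}{\sqrt{d(1-\theta)}}.$$
Thus
$$\mathbb E\|\Phi-P\|_F^2\ge m-(2+o(1))\frac{Nm}{\sqrt d}+(1-o(1))N^2.$$
Minimizing over $N$ proves part 1.

**Step 4. Constant Degree Suffices above the Threshold.** Let $r=\lceil1/\varepsilon\rceil$, $\omega(t)=(t/(\tau m))^{2r}$ and $\Phi=\hat C_\omega/\tau$. This polynomial has degree $4r+2$.

In every fixed $L^q$, the ratio $\langle x,y\rangle/(\tau m)$ is $O(d^{-\varepsilon})$ under $\mathbb E_0$ and $1+O(d^{-\varepsilon})$ under $\mathbb E_1$. By Lemma 1, the terms with $i\ne j$ in (3) contribute mean square $O(d^{2-4r\varepsilon})=o(1)$. The terms with $i=j$ contribute variance $O(d^2/n)=O(1)$.

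The bias of $\hat C_\omega$ is $\mathbb E_1[(\omega-1)xy^\top]$. For $\|B\|_F=1$, Wick's formula gives
$$\mathbb E_1(x^\top By)^2=1+\tau^2(\operatorname{tr}BP)^2+\tau^2\operatorname{tr}(BPBP)\le m+2.$$
By Cauchy–Schwarz, the squared Frobenius norm of the bias is at most $(m+2)\,\mathbb E_1(\omega-1)^2=o(m)$. This proves part 2. ∎
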